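Claude

*Autonomous unpublished manuscript*

Article

# The Saddle Point of a Multi-Assignment Problem: Entrywise Accuracy from a Mixing Time

**Abstract:** Statistical physics methods for assignment problems replace the Gibbs distribution over constrained assignments with independent Fermi–Dirac variables, fitted at a saddle point. The two ensembles do not have the same averages, and we bound the difference. The saddle point defines a network on the agents and tasks whose conductances are the variances of the entries. Let $D$ be the smallest weighted degree of this network and $T$ its mixing time. For prescribed row and column sums, we prove that if $T/D$ is below an absolute constant, then every entry of the exact average assignment matrix agrees with the saddle point to relative error $O(T/D)$. Nothing else is assumed about the costs, the temperature, or the sums. The result extends to sums confined to narrow intervals. The order $T/D$ is attained in a more general model that allows repeated pairs. For prescribed sums, if the network has a constant spectral gap and $D$ is at least a large multiple of the cubed logarithm of the problem size, then the exact random assignment can be enclosed, with high probability, between two matrices with independent entries and nearly equal means. These results concern agents with large loads; they do not cover one-to-one assignment.

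**Keywords:** assignment problems; saddle point approximation; equivalence of ensembles; stable polynomials; random graphs with given degrees

## 1. Introduction

A multi-assignment is a binary matrix that records which agents perform which tasks, subject to constraints on its row and column sums. Koehl and Orland [1] study the Gibbs distribution on these matrices at inverse temperature $\beta$. They write its partition function as an integral, locate the saddle point, and obtain a matrix $p$ with Fermi–Dirac entries. They prove that the cost of $p$ converges to the optimum as $\beta\to\infty$.

At finite temperature, their Proposition 1 identifies $p$ with the exact average $\overline G$ of the assignment matrix. This is not an identity. Take two agents, two tasks, unit row and column sums, cost $0$ on the diagonal, and cost $1$ elsewhere. Then

$$\overline G_{11}=\frac1{1+e^{-2\beta}},\qquad p_{11}=\frac1{1+e^{-\beta/2}}. \tag{1}$$

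The physical reading of the saddle point therefore depends on knowing when the identification is approximately true. In combinatorics, this is the problem of finding the edge probabilities of a random bipartite graph with given degrees.

For a single constraint, the answer is Hájek's theorem [2]: the error vanishes as the variance of the constrained sum grows. With one constraint per row and column, sums over large sets of entries are well understood. Barvinok [3] showed that they concentrate around their maximum entropy values. Capacity bounds [4] and recent limit theorems [5,6] also give information at this scale.

Individual entries are harder. For zero costs, they are known for dense, well-conditioned degree sequences [7,8], for nearly regular sequences [9], and for sufficiently sparse ones [10]. Inside a prescribed host graph, there are results for orientations at polynomially large degree [11], for Eulerian orientations of expanders at degree $\log^8n$ [12], and for perfect matchings of dense robust expanders [13]. Several of these works give finer expansions than ours within their ranges. To our knowledge, none allows general costs and loads on an expander of logarithmic degree.

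A stronger comparison was proposed by Kim and Vu [14], who conjectured that a random regular graph of degree much larger than $\log n$ can be enclosed between two binomial random graphs of asymptotically equal density. After progress that included dense and biregular cases [15,16], Behague, Il'kovič, and Montgomery proved the conjecture [17].

The goals of this paper are to

- Show that, for prescribed row and column sums, the exact average is always close in total distance to some Fermi–Dirac matrix;
- Bound the error of the saddle point in every entry, when a network computed from it has large degrees compared with its mixing time;
- Couple the exact ensemble with independent variables, when that network has a spectral gap and polylogarithmic degrees.

Our tools are classical: inequalities for stable polynomials [18–20], and Darroch's theorem on the mode of a sum of Bernoulli variables [21,22]. Two steps are new:

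- Reciprocals of ratios of exact partition functions satisfy a *linear* subharmonic inequality on the mean field network. Its form does not require the exact marginals to be close to the saddle point.
- A counting inequality, analogous to Foster's theorem on effective resistances [23], shows that the logarithm of the partition function has small curvature along most edges.

Section 2 defines the model. Sections 3 to 5 state the results, and Section 6 gives examples. The proofs are in the appendices.

## 2. A General Formulation of the Problem

### 2.1. The Exact and Mean Field Ensembles

Let $C$ be an $N_1\times N_2$ cost matrix. A binary matrix $G$ is *admissible* if each row sum and each column sum lies in its own prescribed interval, and the sum of all entries is $k$. We assume that admissible matrices exist. The Gibbs distribution gives them weights proportional to $\exp(-\beta\sum_{i,j}C_{ij}G_{ij})$, and $\overline G$ is its mean.

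The saddle point of [1], which we assume exists, has the form

$$p_{ij}=\frac1{1+\exp\big(\beta(C_{ij}+\lambda_i+\mu_j+x)\big)}. \tag{2}$$

Its row and column sums lie in the prescribed intervals. We say that the loads are *prescribed* when every interval is a single integer. Forbidden pairs are allowed, and are simply omitted.

### 2.2. Particles and Sites

We work in a more general model. There are $n\ge2$ *sites*, forming a set $V$, and $m$ *particles*. Particle $f$ chooses a site $X_f$ with probabilities $(p_{fu})_{u\in V}$, independently of the others. Let $B_u$ be the number of particles at $u$, and let $e_u$ be the unit vector at $u$. For $a\in\mathbb Z^V$, define

$$Q(a)=\mathbb P(B=a),\qquad P_{fu}(a)=\mathbb P(X_f=u\mid B=a), \tag{3}$$

the second whenever $Q(a)>0$.

**Proposition 1.** *Take the rows and columns as sites. For each entry $(i,j)$, introduce a particle that chooses row $i$ with probability $p_{ij}$ and column $j$ otherwise. Set $G_{ij}=1$ in the first case. Then the Gibbs distribution, conditioned on its row and column sums, is the law of this system conditioned on the corresponding value of $B$.*

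**Proof.** Fixing $B$ is equivalent to fixing the row and column sums. By (2), the probability of $G$ is proportional to $\exp(-\beta\sum C_{ij}G_{ij})$ times a function of these sums. □

### 2.3. The Variance Network

For $u\ne w$, define conductances and degrees by

$$v_{uw}=\sum_fp_{fu}p_{fw},\qquad d_u=\sum_{w\ne u}v_{uw}=\operatorname{Var}B_u,\qquad D=\min_ud_u. \tag{4}$$

For an assignment problem, $v_{ij}=p_{ij}(1-p_{ij})$. With prescribed loads, the Laplacian of this network is the Hessian of the free energy of [1] in $(\lambda,\mu)$, up to a factor $-\beta$ and a change of sign of $\mu$.

Assume that the network is connected, and write $d(S)=\sum_{u\in S}d_u$. The lazy random walk has transition probabilities $\Pi(u,u)=1/2$ and $\Pi(u,w)=v_{uw}/(2d_u)$. Its stationary law is $\pi(u)=d_u/d(V)$. We define its *mixing time* by

$$T=\min\{t\ge1:\ \Pi^t(u,w)\ge\pi(w)/2\ \text{ for all }u,w\}. \tag{5}$$

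The *spectral gap* $\gamma$ is the largest number such that, for every $\phi\in\mathbb R^V$,

$$\sum_{\{u,w\}}v_{uw}(\phi_u-\phi_w)^2\ge\gamma\min_{c\in\mathbb R}\sum_ud_u(\phi_u-c)^2.$$

Put $N=n+m$. The usual spectral estimate gives $T=O(\gamma^{-1}\log(2/\min_u\pi(u)))$. In particular,

$$T=O(\gamma^{-1}\log N)\qquad\text{if }D\ge1. \tag{6}$$

Below, $K$ denotes a sufficiently large absolute constant, which may differ between statements. Constants in $O(\cdot)$ are absolute unless indicated.

## 3. The Form of the Exact Average

The first result requires no bound on $D$ or $T$.

**Theorem 1.** *Suppose that the variance network is connected and that $b=\mathbb EB$ is an integer vector. Then $Q(b)>0$, and there is a positive function $g$ on $V$ such that the probabilities*

$$q_{fu}=\frac{p_{fu}\,g(u)}{\sum_wp_{fw}\,g(w)}$$

*satisfy*

$$\frac12\sum_{f,u}|P_{fu}(b)-q_{fu}|\le n-1. \tag{7}$$

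**Proof.** See Appendix B. □

For prescribed loads, this gives a matrix $q$ of the form (2), with the same costs and temperature, such that

$$\sum_{i,j}|\overline G_{ij}-q_{ij}|\le N_1+N_2-1.$$

The total discrepancy is less than one unit per constraint, however many pairs are assigned. The multipliers of $q$ need not be those of the saddle point. Comparing the two requires information about the network.

## 4. Accuracy of the Saddle Point in Every Entry

Our main theorem allows the imposed loads to differ from the mean field loads.

**Theorem 2.** *Suppose that the variance network is connected. Let $b\in\mathbb Z^V$ satisfy $\sum_ub_u=m$, and set*

$$\eta=\max_u\frac{1+|b_u-\mathbb EB_u|}{d_u}.$$

*If $KT\eta\le1$, then $Q(b)>0$ and, for every particle $f$ and all sites $u,w$,*

$$|P_{fu}(b)-p_{fu}|\le KT\eta\;p_{fu}(1-p_{fu}), \tag{8}$$

$$\left|\log\frac{Q(b+e_u-e_w)}{Q(b)}\right|\le KT\eta. \tag{9}$$

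**Proof.** See Appendix C. □

Inequality (8) is a relative bound for both a probability and its complement, so it remains informative for exponentially small entries. Inequality (9) says that the multipliers are accurate chemical potentials: they predict the change in the exact partition function when one unit of load is moved.

**Corollary 1.** *Consider the problem of Section 2.1, with a connected variance network. Let $\omega_u$ be the width of the interval for the row or column $u$, and set $\eta=\max_u(1+\omega_u)/d_u$. If $KT\eta\le1$, then every entry satisfies*

$$|\overline G_{ij}-p_{ij}|\le KT\eta\;p_{ij}(1-p_{ij}).$$

*For prescribed loads, $\eta=1/D$.*

**Proof.** Every admissible load at $u$ is within $\omega_u$ of its mean field value. Condition on the loads, apply Proposition 1 and Theorem 2, and average. □

By (6), a constant spectral gap and $D\gg\log N$ suffice for prescribed loads. In the particle model, the logarithm cannot be removed.

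**Theorem 3.** *For every integer $L\ge1$ and every sufficiently large multiple $M$ of $3$, there is a system with two possible sites per particle and an integer vector $b=\mathbb EB$, for which*

$$n=\Theta(2^L),\qquad D=\Theta(M),\qquad\gamma\ge1/K,\qquad T\le KL.$$

*In this system, some particle $f$ and site $u$ satisfy $p_{fu}=1/2$ and*

$$|P_{fu}(b)-p_{fu}|\ge\frac1K\min(1,L/M).$$

**Proof.** See Appendix D. □

The construction uses several particles on the same pair of sites. It shows that Theorem 2 is sharp in its stated generality. We do not claim the same for the subclass of binary matrices.

## 5. Coupling the Two Ensembles

Theorem 2 can also be applied after part of the assignment has been revealed. This gives a comparison of the whole distributions.

**Theorem 4.** *Suppose that every particle $f$ has exactly two possible sites $u,w$, and write $v_f=p_{fu}p_{fw}$. Suppose that $b=\mathbb EB$ is an integer vector, that $\gamma>0$ and $0<\varepsilon\le1/4$, and that*

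$$D\ge K\varepsilon^{-6}\gamma^{-2}\log^3N. \tag{10}$$

*Let $X$ have the law conditioned on $B=b$. Then $X$ can be coupled with mutually independent variables $Y_f\in\{u,w,*\}$, with*

$$\mathbb P(Y_f=u)=p_{fu}-2\varepsilon v_f,\qquad\mathbb P(Y_f=w)=p_{fw}-2\varepsilon v_f,$$

*so that, with probability at least $1-1/N$, we have $X_f=Y_f$ for every $f$ with $Y_f\ne*$.*

**Proof.** See Appendix E. □

For an assignment problem with prescribed loads satisfying (10), we obtain matrices with

$$G^-\le G\le G^+\quad\text{entrywise, with probability at least }1-1/N.$$

Here $G$ has the exact Gibbs distribution, and each of $G^\pm$ has independent entries with means $p_{ij}\pm2\varepsilon p_{ij}(1-p_{ij})$. Monotone properties can thus be transferred from the mean field ensemble to the exact one. The degree requirement is stronger than that of [17] for regular graphs, but the loads, costs, and allowed pairs are restricted only through (10).

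## 6. Examples

**Bounded costs.** Suppose that the loads are prescribed, all pairs are allowed, $|\beta C_{ij}|\le\kappa$, and $p_{ij}\le1-1/\kappa$. By (2), $v_{ij}$ is comparable to $p_{ij}$ and to a product of a row factor and a column factor, with constants depending only on $\kappa$. Hence $v_{ij}$ is comparable to $d_id_j/d(V)$. It follows that $\Pi^2(u,\cdot)$ dominates a constant multiple of $\pi$, so $T=O_\kappa(1)$.

If every row and column sum is at least $r$, and $r$ is large in terms of $\kappa$, Corollary 1 gives

$$\overline G_{ij}=p_{ij}\big(1+O_\kappa(1/r)\big).$$

The matrix may be sparse or dense, and the loads may be very unequal.

**Sparse host graphs.** Take a $\Delta$-regular bipartite graph on $n$ vertices with spectral gap $\gamma$. Choose a uniformly random $r$-regular spanning subgraph, where $K\gamma^{-1}\log n\le r\le\Delta/2$. Here $p_{ij}=r/\Delta$ and $D\ge r/2$. Every edge is present with probability

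$$\frac r\Delta\left(1+O\!\left(\frac{\log n}{\gamma r}\right)\right).$$

**One agent per task.** In the numerical examples of [1], every task goes to exactly one agent. For prescribed agent loads, we may instead take the tasks as particles and the agents as sites. The matrix $p$ is then the Sinkhorn scaling of $e^{-\beta C}$ with the required sums, when it exists. If $KT\le D$, Theorem 2 bounds its relative error by $O(T/D)$. Only the agents need large variances.

**Large variance without mixing.** Start from example (1). Attach to each of its four sites a separate, large, complete bipartite block that shares only this site with the rest. Give the block sides of even size, probabilities $1/2$, and the corresponding mean loads. The constraints at the other sites of a block determine its contribution to the shared site. The original four entries therefore still satisfy (1), although $D$ is arbitrarily large. Some hypothesis beyond large variance is necessary.

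## 7. Conclusions

The saddle point approximates the exact finite-temperature assignment in every entry when its variance network mixes in few steps compared with its smallest degree. This condition can be checked from the saddle point alone. With a spectral gap and polylogarithmic variances, the two ensembles can also be coupled.

Three questions remain open here. The first is one-to-one assignment, where the variances are at most one and our bounds give no information. The second is the extension to degree constraints in non-bipartite graphs. The third is whether the cube in (10) can be replaced by a first power.

## Appendix A. Inequalities from Stable Polynomials

A real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. Differentiation and specialization of a variable to a real value give a stable polynomial or zero [18]. The same is therefore true of extracting the coefficient of a power of one variable.

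The generating polynomial of $Q$ is $\prod_f(\sum_up_{fu}x_u)$, which is homogeneous and stable. So is that of $Q^f$, the law of the loads without particle $f$. We have

$$Q(a)=\sum_zp_{fz}Q^f(a-e_z),\qquad P_{fu}(a)=p_{fu}\Lambda_{fu}(a),\qquad\Lambda_{fu}(a):=\frac{Q^f(a-e_u)}{Q(a)}. \tag{A1}$$

The next lemma collects standard consequences of stability; see [18,19].

**Lemma A1.** *Let $\nu$ be $Q$ or $Q^f$. For $u\ne w$, put $\chi=e_u-e_w$ and $A_a(x)=\sum_t\nu(a+t\chi)x^{a_u+t}$.*

*(a) The polynomial $A_a$ is zero or has only real nonpositive zeros.*

*(b) If $o\notin\{u,w\}$ and both $A_a$ and $A_{a+e_w-e_o}$ are nonzero, their numbers of zeros in any interval differ by at most one.*

*(c) For all sites $u,w,z$, not necessarily distinct,*

$$\nu(a+e_z-e_u)\,\nu(a+e_w-e_z)\le\nu(a)\,\nu(a+e_w-e_u). \tag{A2}$$

**Proof.** For (a), extract the coefficients at all sites other than $u,w$, and set $x_w=1$.

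Now let $F(x,y)=\sum_kF_k(x)y^k$ be stable. Any stable $H$ satisfies $\operatorname{Im}(\partial_yH/H)\le0$ in the upper half-planes, as one sees by factoring in $y$. Apply this to $H=\partial_y^kF$ and let $y\to0$. If $F_k\ne0$, then $F_{k+1}/F_k$ maps the upper half-plane into the closed lower half-plane. Such a real rational function is nonincreasing between its poles. If it is not identically zero, its zeros and poles are real, simple, and alternating.

For (b), extract coefficients outside $\{u,w,o\}$, and use $x=x_u$, $y=x_o$, $x_w=1$.

For (c) with distinct sites, extract coefficients outside $\{u,w,z\}$, and use $x=x_u$, $y=x_w$, $x_z=1$. Let $F_{jk}$ be the coefficient of $x^jy^k$. Apply the monotonicity above to $\partial_x^jF$ at $x=0$. This gives

$$F_{jk}F_{j+1,k+1}\le F_{j+1,k}F_{j,k+1},$$

which is trivial when $F_{jk}=0$. Taking $j=a_u-1$ and $k=a_w$ gives (A2). If $z\in\{u,w\}$, then (A2) is an equality. If $u=w\ne z$, it is the log-concavity implied by (a). □

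Fix $u\ne w$ and $\chi=e_u-e_w$. When $Q(a)>0$, consider the law on $t\in\mathbb Z$ proportional to $Q(a+t\chi)e^{\theta t}$. Denote its mean by $m_a(\theta)$ and its variance by $s_a(\theta)=m_a'(\theta)$.

**Lemma A2.** *This law is log-concave, and every mode is at distance less than one from its mean. Moreover,*

$$s_a(\theta')\ge e^{-|\theta-\theta'|}s_a(\theta),\qquad|s_a(\theta)-s_{a+e_w-e_o}(\theta)|\le\tfrac14, \tag{A3}$$

*the second for any site $o$ with $Q(a+e_w-e_o)>0$.*

**Proof.** Let the zeros of $A_a$ be $-\rho_i$. Up to translation, the law is that of a sum of independent Bernoulli variables with means $e^\theta/(e^\theta+\rho_i)$. The statement about modes is Darroch's theorem for such sums [21,22].

Each zero contributes $\rho_ie^\theta/(\rho_i+e^\theta)^2$ to the variance. The logarithmic derivative of a nonzero contribution with respect to $\theta$ lies in $[-1,1]$, which gives the first inequality. As a function of $\rho_i$, the contribution is unimodal with maximum $1/4$. Integrating Lemma A1(b) over its level sets gives the second. If $o\in\{u,w\}$, the two laws are translates of each other. □

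**Lemma A3.** *Suppose that $Q(a)>0$. Then*

$$\Lambda_{fu}(a)\ge\Lambda_{fw}(a)\,\frac{Q(a+e_w-e_u)}{Q(a)}. \tag{A4}$$

*If $a'=a+e_u-e_z$ also has $Q(a')>0$, then*

$$P_{fu}(a')P_{fw}(a)\ge P_{fu}(a)P_{fw}(a'),\qquad P_{fu}(a')\ge P_{fu}(a). \tag{A5}$$

**Proof.** Inequality (A2) for $Q^f$, with base point $a-e_z$ and intermediate site $w$, reads

$$Q^f(a-e_w)\,Q^f(a+e_w-e_u-e_z)\le Q^f(a-e_u)\,Q^f(a-e_z).$$

Multiply by $p_{fz}$ and sum over $z$ to obtain (A4).

With base point $a-e_w$ and intermediate site $u$, it reads

$$Q^f(a-e_u)\,Q^f(a'-e_w)\le Q^f(a-e_w)\,Q^f(a'-e_u).$$

This is the first part of (A5). Summing that part over $w$ gives the second. □

## Appendix B. Proof of Theorem 1

### Appendix B.1. Feasibility

For $S\subseteq V$, let $m(S)$ be the number of particles whose possible sites all lie in $S$. By Hall's theorem, an integer vector $a$ of total $m$ has $Q(a)>0$ if and only if $a(S)\ge m(S)$ for every $S$. Writing $p_f(S)=\sum_{u\in S}p_{fu}$, we have

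$$\mathbb EB(S)-m(S)\ge\sum_fp_f(S)\big(1-p_f(S)\big)=\sum_{u\in S,\,w\notin S}v_{uw}=:v(\partial S). \tag{A6}$$

Under the hypotheses of Theorem 1, the left side is a positive integer for every nonempty proper $S$. Hence $Q(b+e_u-e_w)>0$ for all $u,w$.

### Appendix B.2. A Scaled Matrix That Dominates the Exact Average

This subsection uses only the positivity just established, so it will also apply in Appendix C. Write $P_{fu}=P_{fu}(b)$. Fix a site $o$, called the *root*, and set

$$g(u)=\frac{Q(b)}{Q(b+e_u-e_o)},\qquad W_{fu}=P_{fu}(b+e_u-e_o).$$

By (A1), $W_{fu}=p_{fu}\,g(u)\,\Lambda_{fo}(b)$. Thus $q_{fu}=W_{fu}/\sum_wW_{fw}$ has the form required in Theorem 1.

By (A5), $W_{fu}\ge P_{fu}$. Consequently $\sum_wW_{fw}\ge1$, and $W_{fu}\ge q_{fu}$. The load constraints give

$$\sum_fW_{fu}=b_u+1-\mathbf 1_{u=o},\qquad\sum_{f,u}(W_{fu}-P_{fu})=n-1. \tag{A7}$$

Since $P_f$ and $q_f$ are probability vectors,

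$$\frac12\sum_{f,u}|P_{fu}-q_{fu}|=\sum_{f,u}(P_{fu}-q_{fu})_+\le\sum_{f,u}(W_{fu}-q_{fu})=n-1.\qquad\square$$

## Appendix C. Proof of Theorem 2

Throughout, $T\eta$ is below a sufficiently small absolute constant. The definition of $\eta$ gives $n\le\eta\,d(V)$.

### Appendix C.1. Feasibility

Let $S$ be nonempty with $\pi(S)\le1/2$. By (5), a stationary walk starts in $S$ and is outside $S$ at time $T$ with probability at least $\pi(S)/4$. At each step it leaves $S$ with probability $v(\partial S)/(2d(V))$. Therefore

$$v(\partial S)\ge\frac{d(S)}{2T}\ge3\eta\,d(S)\ge3+|b(S)-\mathbb EB(S)|.$$

The first and last expressions are unchanged when $S$ is replaced by its complement. By (A6),

$$Q\big(b+j(e_u-e_w)\big)>0\qquad\text{for all }u,w\text{ and }0\le j\le3.$$

### Appendix C.2. A Maximum Principle

For a root $o$, define

$$g^\pm(u)=\frac{Q(b)}{Q(b\pm(e_u-e_o))},\qquad y^\pm(u)=1-\frac{g^\pm(u)}{\max g^\pm}.$$

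**Lemma A4.** *For every root and either sign, $\Pi y^\pm\le y^\pm+\eta$ and $\sum_u\pi(u)y^\pm(u)\le2T\eta$.*

**Proof.** We first show that both functions $g=g^\pm$ satisfy

$$\sum_{w\ne u}v_{uw}\,g(w)\ge(1-\eta)\,d_u\,g(u). \tag{A25}$$

Write $\bar g_f=\sum_wp_{fw}g(w)$. Inequality (A25) is equivalent to

$$\sum_fp_{fu}\left(1-\frac{\bar g_f}{g(u)}\right)\le\eta d_u. \tag{A8}$$

For $g=g^+$, use (A7), the bound $W\ge q$, and the inequality $1/x\ge2-x$:

$$b_u+1\ge\sum_fp_{fu}\frac{g(u)}{\bar g_f}\ge\sum_fp_{fu}\left(2-\frac{\bar g_f}{g(u)}\right).$$

Since $\sum_fp_{fu}=\mathbb EB_u$, this gives (A8).

For $g=g^-$, put $a=b-e_u+e_o$. Inequality (A4), with $u$ and $w$ exchanged, gives

$$\Lambda_{fw}(a)\ge\Lambda_{fu}(a)\,\frac{g(u)}{g(w)}.$$

Average over $w$ with weights $p_{fw}$. The left side becomes $1$, and Jensen's inequality yields $\Lambda_{fu}(a)\le\bar g_f/g(u)$. Hence

$$b_u-1\le\sum_fP_{fu}(a)\le\sum_fp_{fu}\frac{\bar g_f}{g(u)},$$

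which again gives (A8).

It follows that $\Pi y\le y+\eta$, and so $\Pi^Ty\le y+T\eta$. Evaluate this at a site where $y=0$. Since $y\ge0$, definition (5) gives $\frac12\sum_u\pi(u)y(u)\le T\eta$. □

Thus each of $g^+$ and $g^-$ is close to its maximum at most sites. It remains to show that the product of the two maxima is close to one for a suitable root.

### Appendix C.3. Curvature along an Edge

Define

$$R(u,w)=\log\frac{Q(b)^2}{Q(b+e_u-e_w)\,Q(b-e_u+e_w)},\qquad\bar R=\min(R,1).$$

By (A2), $R$ is nonnegative and satisfies the triangle inequality. The same holds for $\bar R$. For any root $o$,

$$g^+(u)\,g^-(u)=e^{R(o,u)}. \tag{A9}$$

Fix any root, and put $b^u=b+3(e_u-e_o)$. When $P_{fu}$ and $P_{fw}$ are positive, define

$$\alpha_{fuw}=1-\frac{P_{fw}(b^u)/P_{fu}(b^u)}{P_{fw}/P_{fu}}.$$

Three applications of (A5) show that $0\le\alpha_{fuw}\le1$. In the sums below, terms with $P_{fu}P_{fw}=0$ are omitted.

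**Lemma A5.** *For every site $u$,*

$$\sum_{f,w}P_{fu}P_{fw}\,\alpha_{fuw}\le3. \tag{A10}$$

*If $u\ne w$ and $P_{fu}P_{fw}>0$, then*

$$\bar R(u,w)\le40\,(\alpha_{fuw}+\alpha_{fwu}). \tag{A11}$$

**Proof.** Suppose that $P_{fu}>0$. By (A5), $P_{fw}=0$ implies $P_{fw}(b^u)=0$. Therefore

$$P_{fu}\sum_wP_{fw}\,\alpha_{fuw}=P_{fu}\left(1-\frac{P_{fu}}{P_{fu}(b^u)}\right)\le P_{fu}(b^u)-P_{fu}.$$

The last expression is nonnegative for every $f$, and its sum over $f$ is at most $3$. This proves (A10).

For (A11), we may assume that $\alpha_{fuw}+\alpha_{fwu}\le1/40$. Put

$$\epsilon=2(\alpha_{fuw}+\alpha_{fwu})\le\tfrac1{20},\qquad\chi=e_u-e_w,\qquad\ell(a)=\log\frac{\Lambda_{fu}(a)}{\Lambda_{fw}(a)}.$$

The definition of $\alpha$ gives

$$\ell(b^w)\le\ell(b)\le\ell(b^u),\qquad\ell(b^u)-\ell(b^w)\le\epsilon.$$

For $a\in\{b^w,b,b^u\}$, apply (A4) in both directions. It shows that $t=0$ is a mode of the law proportional to $Q(a+t\chi)e^{\ell(a)t}$. By Lemma A2,

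$$|m_a(\ell(a))|<1. \tag{A12}$$

Since $b^u=b^w+3\chi$, we obtain

$$m_{b^w}(\ell(b^w))<1,\qquad m_{b^w}(\ell(b^u))>2.$$

In particular, $\epsilon>0$. By the mean value theorem, there is $\theta_0\in[\ell(b^w),\ell(b^u)]$ with $s_{b^w}(\theta_0)\ge1/\epsilon$.

Three applications of the second inequality in (A3) give $s_b(\theta_0)\ge1/\epsilon-1$. By the first inequality in (A3),

$$s_b(\theta)\ge(1/\epsilon-1)e^{-7\epsilon}\ge\frac1{2\epsilon}\qquad\text{for }|\theta-\ell(b)|\le6\epsilon.$$

Together with (A12), this yields $m_b(\ell(b)+6\epsilon)\ge2$ and $m_b(\ell(b)-6\epsilon)\le-2$. The modes of these two laws are therefore at least $1$ and at most $-1$, respectively. By log-concavity,

$$Q(b+\chi)\,e^{\ell(b)+6\epsilon}\ge Q(b),\qquad Q(b-\chi)\,e^{-\ell(b)+6\epsilon}\ge Q(b).$$

Multiplying gives $R(u,w)\le12\epsilon$, which implies (A11). □

### Appendix C.4. Curvature between Typical Sites

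Keep the same root, and let $U=\{u:y^+(u)\le1/2\}$. For $u\in U$, Appendix B.2 gives

$$W_{fu}\ge q_{fu}\ge p_{fu}\,\frac{g^+(u)}{\max g^+}\ge\frac{p_{fu}}2.$$

Call a pair $(f,u)$ *deficient* if $u\in U$ and $P_{fu}<p_{fu}/4$. For such a pair, $W_{fu}-P_{fu}\ge p_{fu}/4$. By (A7), the sum of $p_{fu}$ over deficient pairs is at most $4n$.

Consider the sum of $p_{fu}p_{fw}\bar R(u,w)$ over all $f$ and all distinct $u,w\in U$. Terms that involve a deficient pair contribute at most $8n$. In every other term, $p_{fu}p_{fw}\le16P_{fu}P_{fw}$. Lemma A5 then gives

$$\sum_{u,w\in U,\ u\ne w}v_{uw}\,\bar R(u,w)=O(n). \tag{A13}$$

Let $S_0,\dots,S_T$ be a stationary walk. By Lemma A4, $y^+(S_t)+(T-t)\eta$ is a nonnegative supermartingale with initial mean at most $3T\eta$. By the maximal inequality, the walk visits $V\setminus U$ with probability at most $6T\eta$. When it stays in $U$, we use the triangle inequality for $\bar R$ and (A13). Thus

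$$\mathbb E\,\bar R(S_0,S_T)\le6T\eta+O\big(Tn/d(V)\big)=O(T\eta).$$

By (5),

$$\sum_{z,u}\pi(z)\pi(u)\,\bar R(z,u)=O(T\eta). \tag{A14}$$

### Appendix C.5. From Typical Sites to All Sites

By (A14), we can choose a new root $o$ with $\sum_u\pi(u)\bar R(o,u)=O(T\eta)$. Apply Lemma A4 with this root. There is a site $u$ such that

$$\bar R(o,u)+y^+(u)+y^-(u)=O(T\eta).$$

This quantity is less than $1/2$, so $\bar R(o,u)=R(o,u)$. By (A9),

$$\max g^+\cdot\max g^-=\frac{e^{R(o,u)}}{(1-y^+(u))(1-y^-(u))}\le e^\delta$$

for some $\delta=O(T\eta)$ with $0\le\delta\le1$. For arbitrary sites $u,w$, inequality (A2) with intermediate site $o$ now gives

$$\frac{Q(b+e_w-e_u)}{Q(b)}\ge\frac1{g^-(u)\,g^+(w)}\ge e^{-\delta}.$$

Since $R\ge0$, the same ratio is at most $e^\delta$. This proves (9).

By (A4), $\Lambda_{fu}(b)\ge e^{-\delta}\Lambda_{fw}(b)$ for all $u,w$. Also $\sum_wp_{fw}\Lambda_{fw}(b)=1$. Hence every $\Lambda_{fu}(b)$ lies in $[e^{-\delta},e^\delta]$, and

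$$|P_{fu}-p_{fu}|=p_{fu}\Big|\sum_{w\ne u}p_{fw}\big(\Lambda_{fu}(b)-\Lambda_{fw}(b)\big)\Big|\le(e^\delta-e^{-\delta})\,p_{fu}(1-p_{fu}).$$

This proves (8). □

## Appendix D. Proof of Theorem 3

**The system.** Take sites $h_0,\dots,h_L$. For $1\le k\le L$, add $n_k=n_02^k$ intermediate sites, where $n_0$ is a large absolute constant. Join each of them to $h_{k-1}$ by $M$ particles, and to $h_k$ by another $M$ particles.

Each of these particles chooses its endpoint nearer to $h_L$, which we call moving *forward*, with probability

$$p_k=\frac13+\frac1{2n_kM}.$$

Add one particle $f$ that chooses $h_0$ or $h_L$ with probability $1/2$ each. Put $t_k=n_kM/3$. The expected number of forward moves into $h_k$ is $t_k+1/2$. Each intermediate site has mean load $M$, and the half-integers cancel at every $h_k$. Hence $b=\mathbb EB$ is an integer vector. Also $n=\Theta(2^L)$ and $D=\Theta(M)$.

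**Mixing.** Route an amount $d_u$ from each site $u$ forward to $h_L$, splitting it evenly among the intermediate sites of each later level. Since $n_k$ grows geometrically, each bundle of $M$ particles carries $O(M)$, which is a constant multiple of its conductance. Thus $d(S)=O(v(\partial S))$ whenever $h_L\notin S$. Cheeger's inequality gives $\gamma\ge1/K$. Since $\min\pi=\Theta(2^{-L})$, we have $T=O(L)$.

**The exact odds.** Condition on $B=b$. The two bundles at an intermediate site must contain the same number of forward moves. The number of forward moves into $h_k$ is $t_k+1$ if $X_f=h_0$, and $t_k$ otherwise. With

$$F(z)=\sum_s\binom Ms^2z^s,\qquad x_k=\frac{p_k}{1-p_k},$$

it follows that

$$\frac{P_{fh_0}(b)}{P_{fh_L}(b)}=\prod_{k=1}^Lx_k^2\,\frac{[z^{t_k+1}]F^{n_k}}{[z^{t_k}]F^{n_k}}. \tag{A15}$$

The polynomial $F$ is real-rooted, by Lemma A1(a) applied to two consecutive bundles. Choose $y>0$ so that the law proportional to $\binom Ms^2y^s$ has mean $M/3$, and let $\sigma^2\le M/4$ be its variance. The sum of $n_k$ independent copies has integer mean $t_k$, which is its mode by Darroch's theorem. Each factor in (A15) is therefore at most $x_k^2/y$.

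The mode of one copy is $M/3$, and the second differences of its log-probabilities are $O(1/M)$ on $[M/4,M/2]$. All probabilities within distance $\sqrt M$ of the mode are thus comparable to the largest one. The largest probability is then $O(M^{-1/2})$, so $\sigma^2\ge cM$ for an absolute $c>0$.

The identity $(s+1)\binom M{s+1}=(M-s)\binom Ms$ gives $\mathbb Es^2=y\,\mathbb E(M-s)^2$. Hence

$$4y=\frac{1+9\sigma^2/M^2}{1+9\sigma^2/(4M^2)}\ge e^{c'/M}$$

for an absolute $c'>0$. On the other hand, $4x_k^2=\exp(O(1/(n_kM)))$. For $n_0$ large enough, (A15) is at most $e^{-c'L/(2M)}$. The mean field odds are $1$, which proves the theorem. □

## Appendix E. Proof of Theorem 4

We use a sequential coupling, as in earlier work on the Kim–Vu conjecture [14–17]. Theorem 2 supplies the conditional probabilities.

### Appendix E.1. Revealing the Particles

Number the particles from $1$ to $m$. Given $X$, erase each particle $f$ independently with probability $\varepsilon(1-p_{fX_f})$. Put $Z_f=*$ if it is erased, and $Z_f=X_f$ otherwise.

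Given $Z_1,\dots,Z_{t-1}$, the law of $X$ is again a particle system conditioned on $B=b$. Its probabilities $\hat p$ are as follows:

- A revealed particle is fixed at its observed site.
- An erased particle has probabilities $(1/2,1/2)$, because $p_{fu}\,\varepsilon(1-p_{fu})=\varepsilon v_f$ at both of its sites.
- A particle $f\ge t$ retains its original probabilities.

Call step $t$ *good* if, at both possible sites $u$ of particle $t$,

$$|\mathbb P(X_t=u\mid Z_1,\dots,Z_{t-1})-p_{tu}|\le\varepsilon v_t/2.$$

At a good step, the conditional probability of $Z_t=u$ is at least $p_{tu}-2\varepsilon v_t$, and that of $Z_t=*$ is at least $\varepsilon v_t$.

For each $t$, fix three disjoint subintervals $I_{tu},I_{tw},I_{t*}$ of $[0,1]$ with these lower bounds as lengths. Generate $Z$ sequentially, with its correct law, from independent uniform variables $U_t$. At a good step, we can arrange that $U_t\in I_{tz}$ implies $Z_t=z$. Then generate $X$ from its conditional law given $Z$.

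Set $Y_t=u$ on $I_{tu}$, set $Y_t=w$ on $I_{tw}$, and set $Y_t=*$ elsewhere. The variables $Y_t$ are independent and have the required laws. It suffices to show that all steps are good with probability at least $1-1/N$.

### Appendix E.2. Three Concentration Estimates

Fix $t$. If all earlier steps are good, then the set of erased particles contains $\{f<t:U_f\in I_{f*}\}$ and is contained in $\{f<t:Y_f=*\}$. Each of these two sets has independent membership indicators, with probabilities $\varepsilon v_f$ and $4\varepsilon v_f$, respectively.

Define a *lower* and an *upper* network by giving conductance $1/4$ to each particle in the corresponding set, and conductance $v_f$ to each particle $f\ge t$. For $K$ large enough in (10), each estimate below fails with probability at most $N^{-6}$, for each $t$ and each site.

**Degrees.** By the Chernoff bound, the degree of $u$ is at least $\varepsilon d_u/8$ in the lower network, and at most $2d_u$ in the upper network.

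**Spectral gap.** We use the following matrix Chernoff bound [24]. Suppose that independent positive semidefinite matrices of dimension at most $n$ have norms at most $\rho$, and that their expected sum has least eigenvalue at least $\lambda$. Then their sum has least eigenvalue at least $\lambda/2$, except with probability at most $ne^{-\lambda/(8\rho)}$.

Conjugate the Laplacian of the lower network by $\operatorname{diag}(d)^{-1/2}$, and restrict it to the orthogonal complement of $(\sqrt{d_u})_u$. We may take $\rho=1/D$ and $\lambda=\varepsilon\gamma/4$. The Dirichlet form of the lower network is therefore at least

$$\frac{\varepsilon\gamma}8\min_c\sum_ud_u(\phi_u-c)^2.$$

**Load mismatch.** The mismatch at $u$ is

$$\xi_u=b_u-\sum_f\hat p_{fu}=\sum_{f<t}(p_{fu}-\hat p_{fu}).$$

For a particle with sites $u,w$, the conditional mean of $\hat p_{fu}$ is $1-\varepsilon(1-p_{fu})/2$ when $X_f=u$, and $\varepsilon p_{fu}/2$ when $X_f=w$. Its mean would be exactly $p_{fu}$ if $P_{fu}(b)$ were equal to $p_{fu}$. By Theorem 2, (6), and (10),

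$$|\mathbb E\hat p_{fu}-p_{fu}|\le|P_{fu}(b)-p_{fu}|=O\!\left(\frac{v_f\log N}{\gamma D}\right).$$

This is at most $v_f$. Since $0\le\hat p_{fu}\le1$, we also have $\operatorname{Var}\hat p_{fu}\le2v_f$.

Under the conditioning $B=b$, the indicators $\mathbf 1_{X_f=u}$ have a stable generating polynomial. Indeed, up to normalization it is the coefficient of $\prod_{w\ne u}x_w^{b_w}$ in

$$\prod_f\Big(p_{fu}z_f+\sum_{w\ne u}p_{fw}x_w\Big).$$

Binary variables with a stable generating polynomial are negatively associated [20]. In particular, the expectation of a product of nonnegative functions of distinct indicators, all increasing or all decreasing, is at most the product of their expectations.

We have $\hat p_{fu}\ge1/2$ when $X_f=u$, and $\hat p_{fu}\le1/2$ otherwise. The erasures are independent given $X$. The moment generating function of $\sum_{f<t}\hat p_{fu}$ is therefore at most that of a sum of independent copies. Bernstein's inequality and (10) give

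$$|\xi_u|=O\!\left(\sqrt{d_u\log N}+\frac{d_u\log N}{\gamma D}\right)=O\!\left(d_u\sqrt{\frac{\log N}D}\right).$$

### Appendix E.3. Induction

By a union bound, all these estimates hold for every $t$ and $u$ with probability at least $1-1/N$. Assume that they do, and that all steps before $t$ are good.

The variance network of $\hat p$ lies between the lower and upper networks. Its degrees therefore lie in $[\varepsilon d_u/8,\,2d_u]$, and its spectral gap is at least $\varepsilon\gamma/16$. By (6), its parameters in Theorem 2 satisfy

$$\hat T=O\!\left(\frac{\log N}{\varepsilon\gamma}\right),\qquad\hat\eta=O\!\left(\frac1\varepsilon\sqrt{\frac{\log N}D}\right).$$

Condition (10) makes $\hat T\hat\eta$ an arbitrarily small constant multiple of $\varepsilon$. Particle $t$ still has its original probabilities, so (8) shows that step $t$ is good. By induction, every step is good. □

## References

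1. Koehl, P.; Orland, H. A general statistical physics framework for assignment problems. *Algorithms* **2024**, *17*, 212.
2. Hájek, J. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Stat.* **1964**, *35*, 1491–1523.
3. Barvinok, A. On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries. *Adv. Math.* **2010**, *224*, 316–339.
4. Brändén, P.; Leake, J.; Pak, I. Lower bounds for contingency tables via Lorentzian polynomials. *Isr. J. Math.* **2023**, *253*, 43–90.
5. Duan, D.; Lyu, H.; Powell, W. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. *arXiv* **2026**, arXiv:2610.14616.
6. Mehrdad, B. Graphs versus loopless digraphs with a given degree sequence, and convergence of uniformly random graphs at every density. *arXiv* **2026**, arXiv:2611.02191.
7. Barvinok, A.; Hartigan, J.A. The number of graphs and a random graph with a given degree sequence. *Random Struct. Algorithms* **2013**, *42*, 301–348.
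8. Isaev, M.; McKay, B.D. Complex martingales and asymptotic enumeration. *Random Struct. Algorithms* **2018**, *52*, 617–661.
9. Liebenau, A.; Wormald, N. Asymptotic enumeration of digraphs and bipartite graphs by degree sequence. *Random Struct. Algorithms* **2023**, *62*, 259–286.
10. Gao, P.; Ohapkin, Y. Subgraph probability of random graphs with specified degrees and applications to chromatic number and connectivity. *Random Struct. Algorithms* **2023**, *62*, 911–934.
11. Isaev, M.; Iyer, T.; McKay, B.D. Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence. *Electron. J. Comb.* **2020**, *27*, P1.26.
12. Isaev, M.; McKay, B.D.; Zhang, R.-R. Cumulant expansion for counting Eulerian orientations. *J. Comb. Theory Ser. B* **2025**, *172*, 263–314.
13. Granet, B.; Joos, F. Random perfect matchings in regular graphs. *Random Struct. Algorithms* **2024**, *64*, 3–14.
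14. Kim, J.H.; Vu, V.H. Sandwiching random graphs: Universality between random graph models. *Adv. Math.* **2004**, *188*, 444–469.
15. Gao, P.; Isaev, M.; McKay, B.D. Sandwiching dense random regular graphs between binomial random graphs. *Probab. Theory Relat. Fields* **2022**, *184*, 115–158.
16. Klimošová, T.; Reiher, C.; Ruciński, A.; Šileikis, M. Sandwiching biregular random graphs. *Comb. Probab. Comput.* **2023**, *32*, 1–44.
17. Behague, N.; Il'kovič, D.; Montgomery, R. A proof of the Kim–Vu sandwich conjecture. *arXiv* preprint, **2025**.
18. Wagner, D.G. Multivariate stable polynomials: Theory and applications. *Bull. Am. Math. Soc.* **2011**, *48*, 53–84.
19. Brändén, P. Discrete concavity and the half-plane property. *SIAM J. Discret. Math.* **2010**, *24*, 921–933.
20. Borcea, J.; Brändén, P.; Liggett, T.M. Negative dependence and the geometry of polynomials. *J. Am. Math. Soc.* **2009**, *22*, 521–567.
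21. Darroch, J.N. On the distribution of the number of successes in independent trials. *Ann. Math. Stat.* **1964**, *35*, 1317–1321.
22. Pitman, J. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Comb. Theory Ser. A* **1997**, *77*, 279–303.
23. Foster, R.M. The average impedance of an electrical network. In *Reissner Anniversary Volume*; Edwards: Ann Arbor, MI, USA, 1949; pp. 333–340.
24. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
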